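\documentclass[amsmath,amssymb,aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Topological Freezing in Equivariant Langevin Samplers for Two-Dimensional U($N$) Gauge Theory:\\ Lower Bounds and Explicit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent diffusion samplers for lattice gauge theory drive a Langevin process with a lattice gauge-equivariant convolutional neural network (L-CNN) whose output is a polynomial in the links. We study how far such a drift can reduce topological freezing in two-dimensional U($N$) theory on a periodic lattice, as $\beta\to\infty$ at fixed physical volume. Cost is measured in continuous Langevin time. With the Wilson force, the thermalization time is exponential in $\beta$. We prove that it is at least $\exp(\beta^{c/d})$ for every translation-invariant polynomial action of fixed degree $d$ and fixed range whose ensemble is close to the Wilson ensemble in total variation. We construct such an action for which it is at most $\exp(\beta^{C/d})$. For accurate L-CNNs with $n$ bilinear layers and a gradient output, the optimal power of $\beta$ in the exponent is therefore $2^{-n+O(\log n)}$. Polynomial time is attained for all $N$ with one activation layer. For U(1) it is also attained, at any fixed accuracy, by annealing with three bilinear layers and no activation.
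\end{abstract}

\maketitle

\section{Introduction}

Simulations of lattice gauge theories become expensive near the continuum limit, and topological freezing is one of the main reasons \cite{Schaefer}. On a periodic lattice, smooth gauge fields fall into sectors labelled by an integer charge. An algorithm that moves in small steps can change the charge only by passing through rough fields, which the action suppresses ever more strongly as the inverse coupling $\beta$ grows.

Several remedies are known. One can open the boundary \cite{LuscherSchaefer}, or open a small defect and remove it by tempering \cite{Hasenbusch}. In two dimensions one can use updates that change the charge in a single step \cite{Albandea}, or flows that resolve the sectors \cite{Singha}. One can also change the action. Modified plaquette actions have been used to raise the barriers between sectors \cite{Bietenholz}. Closest to our aim, McGlynn and Mawhinney lowered these barriers with a dislocation-enhancing determinant and observed faster tunneling \cite{McGlynn}. On the rigorous side, functional inequalities for the Wilson dynamics are known at strong coupling \cite{SZZ}, and for two-dimensional SU($N$) at every coupling with a constant that diverges with $\beta$ \cite{PiazzaShen}. We are not aware of earlier bounds on the best freezing time within a class of actions.

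Neural samplers make this optimization problem a natural one. Aarts \emph{et al.}~\cite{Aarts,AartsLetter} represent the score of a diffusion model by an L-CNN \cite{Favoni} and use it as the drift of the Metropolis-adjusted annealed Langevin algorithm (MAALA) \cite{Zhu}. By rescaling a score trained at $\beta=2$, they sample two-dimensional U(2) theory up to $\beta=18$. They also find that the topological susceptibility requires longer Langevin trajectories as $\beta$ increases. Their networks consist of bilinear layers without activation functions. The drift is therefore a local, translation-equivariant polynomial in the links, with a degree fixed by the depth.

In this paper we ask what the best choice of weights in such a network can achieve. We consider U($N$) on an $L\times L$ torus, with $L^2/\beta$ tending to a positive constant. We call an action \emph{accurate} if its ensemble is within a small fixed total variation distance of the Wilson ensemble. Our results are the following.
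\begin{enumerate}
\item Every accurate, translation-invariant polynomial action of degree $d$ and range $r$ has a thermalization time of at least $\exp(c\beta^{\alpha})$, where $\alpha=1/(12Nr^4d)$. Its coefficients may depend on $\beta$ in any way (Theorem~\ref{thm:lower}).
\item For every $k\ge1$ there is an explicit accurate action of degree $4k+10$ and range $3$ whose thermalization time is at most $\exp(C\beta^{1/2k}\ln^3\beta)$. Annealing reaches its ensemble from the Haar measure within the same bound (Theorem~\ref{thm:upper}).
\item With one activation layer, polynomial time is possible for all $N$ (Proposition~\ref{prop:cap}). For U(1), three bilinear layers with time-dependent coefficients reach any fixed accuracy $\varepsilon$ in time $\beta^{C/\varepsilon}$ (Theorem~\ref{thm:anneal}).
\end{enumerate}
For comparison, an exactly learned and rescaled score reduces to the Wilson force at diffusion time zero, and this force needs a time $e^{\Theta(\beta)}$ to thermalize. The first two results show that, at fixed range $r\ge3$, the optimal power of $\beta$ in the exponent is of order $1/d$.

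All statements are asymptotic in $\beta$ and concern continuous Langevin time. The lower bound applies to time-independent gradient drifts. It does not bound the total cost of MAALA, and Theorem~\ref{thm:anneal} shows that it cannot be extended to arbitrary annealing paths.

We begin in Section~\ref{sec:setup} with the lattice theory, the dynamics and the networks. The lower bound is derived in Section~\ref{sec:lower} and the explicit action is constructed in Section~\ref{sec:gate}. Section~\ref{sec:poly} contains the two polynomial-time samplers. The longer estimates are proved in the Appendices.

\section{Lattice gauge theory and Langevin samplers}\label{sec:setup}

We consider links $U_{x,\mu}\in\mathrm U(N)$, $N\ge1$, on a periodic lattice with $V=L^2$ sites. The limit is always
\begin{equation}
\beta\to\infty,\qquad V/\beta\to v\in(0,\infty),
\end{equation}
and all statements hold for sufficiently large $\beta$. The positive constants $c,C$ may change from line to line. They may depend on $N$, $v$ and the parameters $d,r,k$ introduced below. Matrix norms are Frobenius norms, and Haar measures have unit mass.

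\subsection{Wilson action and plaquette coordinates}

With $P_x=U_{x,0}U_{x+\hat0,1}U^\dagger_{x+\hat1,0}U^\dagger_{x,1}$, the Wilson action at a coupling $b\in[1,\beta]$ and the topological charge are
\begin{equation}
S_b=\sum_xw_x,\qquad w_x=\frac bN\,\mathrm{Re}\,\Tr(1-P_x)=\frac{b}{2N}\|P_x-1\|^2,\qquad
Q=\frac1{2\pi}\sum_x\arg\det P_x .
\end{equation}
For any action $S$, we write $p_S$ for the measure with density $e^{-S}/Z_S$. For the Wilson action we write $p_b$ and $Z_b$. The single-plaquette density is $\rho=e^{-w}/z$, where $cb^{-N^2/2}\le z\le Cb^{-N^2/2}$.

Choose a spanning tree of the dual lattice and a root plaquette $o$. We call the links not crossed by the tree \emph{free}. Working from the leaves to the root, each crossed link can be traded for a plaquette. The free links and the $P_x$ with $x\ne o$ are therefore coordinates, and under the Haar measure they are independent and Haar distributed.

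If one coordinate $P_x$ changes by $\delta$ in norm, then $P_o$ and each link crossed on the way from $x$ to $o$ change by $\delta$. All other links stay fixed. Every link is a word of polynomial length in the coordinates. Hence the coordinate gradient is controlled by the group derivatives $D^a_{x,\mu}$,
\begin{equation}\label{eq:grad}
|\nabla f|^2\le\beta^C|Df|^2,\qquad |Df|^2=\sum_{x,\mu,a}(D^a_{x,\mu}f)^2 .
\end{equation}

The character coefficients of $\rho$ are non-negative, so the character expansion \cite{Migdal} gives $Z_b\ge z^V$. Bounding the weight of the root by its maximum, and taking $x$ as the root for the second inequality, we obtain
\begin{equation}\label{eq:wilson}
z^V\le Z_b\le z^{V-1},\qquad p_b(w_x\ge m)\le e^{-m}/z .
\end{equation}

\subsection{Langevin dynamics}

The Langevin process of a smooth action $S$ is
\begin{equation}
\dd U_{x,\mu}=iT^a\big[-D^a_{x,\mu}S\,\dd\tau+\sqrt2\,\dd W^a_{x,\mu}\big]\circ U_{x,\mu},\qquad \Tr[T^aT^b]=\tfrac12\delta^{ab}.
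\end{equation}
Its semigroup $\cP_\tau$ is reversible with respect to $p_S$, with Dirichlet form $\cE(f)=\int|Df|^2\dd p_S$. By the spectral theorem, the stationary process satisfies
\begin{equation}\label{eq:spectral}
\mathbb E\big[f(\mathbf U_\tau)-f(\mathbf U_0)\big]^2\le2\tau\,\cE(f),\qquad
\cE(\cP_\tau f)\le\frac{1}{4\tau}\int f^2\dd p_S .
\end{equation}
We say that $S$ is \emph{$\varepsilon$-accurate} if $\|p_S-p_\beta\|_\TV\le\varepsilon$. Its \emph{thermalization time} is
\begin{equation}
\cT_\varepsilon(S)=\inf\big\{\tau:\ \|\mu\cP_\tau-p_S\|_\TV\le\varepsilon\ \text{ for all probability measures }\mu\le2p_S\big\}.
\end{equation}
An \emph{annealed} sampler starts from the Haar measure and runs the processes of several actions in succession. Its cost is the total Langevin time.

The Poincar\'e constant of a measure is the best $\Gamma$ in $\Var f\le\Gamma\,\mathbb E|\nabla f|^2$. We use three standard facts \cite{BrascampLieb,BGL}.
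\begin{itemize}
\item For a product measure, $\Gamma$ is the largest constant of the factors.
\item Multiplying the density by $e^{-u}$ increases $\Gamma$ by at most a factor $e^{\sup u-\inf u}$.
\item A density $e^{-\Phi}$ on a convex set with $\mathrm{Hess}\,\Phi\ge1/2$ has $\Gamma\le2$.
\end{itemize}
For example, let $S=\sum_x\psi(P_x)$ with $0\le\psi\le m\le2\beta$. Apply the second fact to each coordinate, take the product, and apply it once more to the root. Together with Eq.~\eqref{eq:grad}, this gives
\begin{equation}\label{eq:bounded}
\Var_{p_S}f\le\beta^Ce^{2m}\,\cE(f).
\end{equation}
The Haar measure has density at most $e^{mV}$ relative to $p_S$. It therefore comes within $o(1)$ of $p_S$ after a time $\beta^Ce^{2m}$. For the Wilson action $m=2b$.

\subsection{Gauge-equivariant neural networks}

The networks of Ref.~\cite{Aarts} take the plaquettes as input and apply layers
\begin{equation}\label{eq:layer}
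W'^{\,l}_x=\sum_{\mu,\,|j|\le1}\ \sum_{m,m'}\omega^{lmm'}_{j,\mu}\,W^m_x\,U_{x,j\hat\mu}W^{m'}_{x+j\hat\mu}U^\dagger_{x,j\hat\mu}.
\end{equation}
Here $U_{x,j\hat\mu}$ is a straight Wilson line, the weights are real, and the channels include their adjoints and the unit matrix. The drift is $-i$ times the anti-Hermitian part of the output. Time dependence enters by adding multiples of the unit matrix to hidden channels.

We say that $S$ has \emph{degree $d$ and range $r$} if it is the sum of all translates of one real, gauge-invariant polynomial. This polynomial must have total degree at most $d$ in the matrix elements, and their conjugates, of the links in a block of $r\times r$ plaquettes. If the output of a network with $n$ layers equals $-DS$, then $S$ has degree $6\cdot2^n$ and range $2n+1$, for any number of channels. This is shown in Appendix~\ref{app:lcnn}.

\section{Lower bound for polynomial actions}\label{sec:lower}

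\begin{theorem}\label{thm:lower}
Fix $d\ge4$, $r\ge1$ and $0<\varepsilon\le\varepsilon_0=e^{-2\pi^2/v}/40$. Every $\varepsilon$-accurate action of degree $d$ and range $r$ satisfies
\begin{equation}
\cT_\varepsilon(S)\ge\exp\big(c\,\beta^{1/(12Nr^4d)}\big).
\end{equation}
For the Wilson action itself, $\cT_\varepsilon(S_\beta)\ge e^{c\beta}$.
\end{theorem}

Accuracy constrains the action only on typical fields, where the plaquettes are within about $\beta^{-1/2}$ of the identity. A polynomial that is very small there remains small on a much larger neighborhood. We show that the boundary of this neighborhood is a bottleneck.

\subsection{From the ensemble to the action density}

In an $r\times r$ block, use the gauge in which the horizontal links and the leftmost vertical links equal one. Each remaining link $W_j$, $1\le j\le r^2$, is a product of at most $r$ parallel-transported plaquettes. We write
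\begin{equation}\label{eq:cayley}
W_j=(1+iA_j/\sqrt\beta)(1-iA_j/\sqrt\beta)^{-1},\qquad A_j=A_j^\dagger,
\end{equation}
and regard gauge-invariant functions on the block as functions of $A=(A_j)$.

\begin{lemma}\label{lem:density}
Let $S$ be as in Theorem~\ref{thm:lower} and put $\ell=8Nr^4d$. Up to a constant, $S=S_\beta+\sum_xh_x$, where $h_x$ is a gauge-invariant function on the block at $x$ and
\begin{equation}\label{eq:density}
|h_x|+|\nabla_Ah_x|\le C\beta^{-1/3}(1+|A|)^\ell\qquad\text{for }|A|\le\sqrt\beta .
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:density}. The density has to be chosen suitably, since a given one may contain large terms that cancel in the sum over $x$.

\subsection{The bottleneck}

Set $R=c_1\beta^{1/3\ell}$, with a small constant $c_1$. For the Wilson action, where $h_x=0$, set $R=c_1\sqrt\beta$ instead. Let
\begin{equation}
\theta=R/\sqrt\beta,\qquad e_x=\|P_x-1\|,\qquad\Omega(\theta)=\{\max\nolimits_xe_x\le\theta\}.
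\end{equation}
On $\Omega(\theta)$ we have $|A|\le CR$ in every block. On this ball, Eq.~\eqref{eq:density} gives $|h_x|+|\nabla_Ah_x|\le\delta$, where $\delta\le1$ can be made as small as we wish through $c_1$. We claim that
\begin{equation}\label{eq:shell}
p_S\big(\Omega(\theta)\setminus\Omega(\theta/2)\big)\le e^{-cR^2}.
\end{equation}

Consider a field in this set, with $e_x>\theta/2$. Suppose first that $e_y\le\theta/20$ for some $y$. We move half of the flux from $x$ to $y$. Fix a net of $O(1)$ group elements that approximates the ball $\|g-1\|\le\theta$ to within $\theta/100$, and take an element $g$ of the net within this distance of $P_x^{-1/2}$. Use coordinates with root $y$ in which a shortest dual path joins $x$ to $y$, and replace $P_x$ by $gP_x$. For fixed $x,y,g$, this map preserves the Haar measure.

Since $\theta$ is small, $\|P_x^{\pm1/2}-1\|\le0.51e_x$. Hence $\|g-1\|$ and $\|gP_x-1\|$ are at most $0.53e_x$, and the new value of $e_y$ is at most $0.63e_x$. The new field lies in $\Omega(\theta)$, and its Wilson action is lower by at least
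\begin{equation}
\frac\beta{2N}(1-0.53^2-0.63^2)\,e_x^2\ge\frac{R^2}{25N}.
\end{equation}

It remains to bound the change of $\sum h$. The $O(1)$ blocks containing $x$ or $y$ contribute at most $C\delta$. At most $CL$ other blocks contain a modified link. In these, the plaquettes are unchanged and the parallel transporters change by $O(\theta)$. A transported plaquette has the form $1+H(P-1)H^\dagger$, so it changes only by $O(\theta^2)$. Thus $A$ changes by $O(R^2/\sqrt\beta)$, and the total change of $\sum h$ is at most
\begin{equation}
C\delta\,(1+LR^2/\sqrt\beta)\le\frac{R^2}{50N}
\end{equation}
for small $\delta$. Summing over $x,y,g$, these fields have probability at most $CV^2e^{-R^2/50N}$.

Otherwise every $e_y$ exceeds $\theta/20$, and $S\ge VR^2/800N-V$. By Eq.~\eqref{eq:wilson},
\begin{equation}
Z_S\ge e^{-V}Z_\beta\,p_\beta(\Omega(\theta))\ge e^{-V}z^V/2 .
\end{equation}
As $R^2\gg\ln\beta$, these fields have probability at most $e^{-cVR^2}$. This proves Eq.~\eqref{eq:shell}.

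\subsection{Freezing of the topological charge}

We first check that $Q$ fluctuates in the target ensemble. Let $u$ be a U(1) field whose plaquettes all equal $e^{2\pi i/V}$. Multiplication by $u^{\pm1}$ preserves the Haar measure, and on $\Omega(\theta)$ it shifts $Q$ by $\pm N$. Moreover,
\begin{equation}
S_\beta(u\mathbf U)+S_\beta(u^{-1}\mathbf U)-2S_\beta(\mathbf U)\le4\pi^2\beta/V .
\end{equation}
Convexity of the exponential and the symmetry $Q\to-Q$ give
\begin{equation}
p_\beta(Q=N)\ge e^{-2\pi^2\beta/V}\big[p_\beta(Q=0)-o(1)\big].
\end{equation}
It follows that $p_\beta(Q>0)=p_\beta(Q<0)\ge10\varepsilon_0$.

Let $\chi$ be the function of $\max_xe_x$ that equals one on $\Omega(\theta/2)$, vanishes outside $\Omega(\theta)$, and is linear in between. The charge is locally constant near $\Omega(\theta)$ and bounded by $NV$. Therefore $f=\chi Q$ is Lipschitz, and Eq.~\eqref{eq:shell} gives $\cE(f)\le\beta^Ce^{-cR^2}$.

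One of the events $Q\ge0$ and $Q\le0$, say the first, has $p_S$-probability at least $1/2$. Take $\mu=p_S(\,\cdot\,|Q\ge0)\le2p_S$. Accuracy and Eq.~\eqref{eq:wilson} show that $p_S(\Omega(\theta/2)^c)\le\varepsilon+o(1)$. By Eq.~\eqref{eq:spectral},
\begin{equation}
\mu\cP_\tau(Q<0)\le4\varepsilon+o(1)+4\tau\,\cE(f),\qquad\text{while}\qquad p_S(Q<0)\ge9\varepsilon_0 .
\end{equation}
Thermalization thus requires $\tau\,\cE(f)\ge c$. Since $2/3\ell=1/(12Nr^4d)$, this proves Theorem~\ref{thm:lower}.

\section{A polynomial action with a low barrier}\label{sec:gate}

\subsection{Construction}

We let the coupling of each plaquette depend on its neighbors, in such a way that a moderately large fluctuation switches it off. The plaquette then acts as a hole through which charge can leave. This is a dynamical, translation-invariant version of the defect of Ref.~\cite{Hasenbusch}. A field-dependent coupling that vanishes at a special value also appears in dielectric bag models \cite{FriedbergLee}.

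We write $x+j$ for $x+j\hat0$. For an integer $k\ge1$ and a parameter $B>0$, define the non-negative matrices
\begin{equation}
Y_x=\frac{b}{2NB}(2-P_x-P_x^\dagger),\qquad
Y'_x=U_{x,\hat0}Y_{x+1}U^\dagger_{x,\hat0},\qquad
Y''_x=U_{x,2\hat0}Y_{x+2}U^\dagger_{x,2\hat0},
\end{equation}
so that $w_x=B\,\Tr Y_x$. The \emph{gated action} is
\begin{equation}\label{eq:gate}
S_{b,B}=\sum_xs_x,\qquad s_x=B\,\Tr\Big[Y_x\big(\varphi(Y'_x)+Y_x''^{\,k}\big)\Big],\qquad
\varphi(y)=1-(k+1)y^k+ky^{k+1}.
\end{equation}
The polynomial $\varphi$ is non-negative for $y\ge0$. It is at least $1/4$ on $[0,1/2]$ and has a double zero at $y=1$. In particular, $s_x\ge0$.

The coupling of $P_x$ vanishes when $Y'_x=1$ and $Y''_x=0$, and reaching this point costs an action of order $B$. The term $Y_x''^{\,k}$ prevents a chain of plaquettes from switching each other off at no cost. On typical fields $Y\sim1/B$, and $h_x=s_x-w_x$ is of order $B^{-k}$.

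The action \eqref{eq:gate} is a sum of Wilson loops, of degree $4k+10$ and range $3$. Its force is the output of an L-CNN with $\lceil\log_2(k+2)\rceil+3$ layers. For $k=1$, three layers suffice (Appendix~\ref{app:lcnn}).

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and $\varepsilon>0$. Let $M=K\ln\beta$, with a sufficiently large constant $K$, and $B=L^{1/k}M^3$. Then $S_{\beta,B}$ is $\varepsilon$-accurate, and
\begin{equation}
\cT_\varepsilon(S_{\beta,B})\le\exp\big(C\beta^{1/2k}\ln^3\beta\big).
\end{equation}
An annealed sampler that uses only Wilson and gated actions comes within $\varepsilon$ of $p_\beta$ in a total time obeying the same bound.
\end{theorem}

Consider the accurate gradient drifts produced by $n\ge5$ layers, with as many channels as needed. By Theorems~\ref{thm:lower} and \ref{thm:upper}, their smallest thermalization time satisfies
\begin{equation}
\frac{1}{72N(2n+1)^4\,2^n}-o(1)\ \le\ \frac{\ln\ln\cT_\varepsilon}{\ln\beta}\ \le\ \frac1{2^{n-2}-4}+o(1),\qquad\varepsilon\le\varepsilon_0 .
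\end{equation}

\subsection{Typical fields}

We treat two regimes together, the second for use in Section~\ref{sec:poly}:
\begin{equation}
\text{(I)}\quad B=L^{1/k}M^3,\qquad\qquad
\text{(II)}\quad N=k=1,\quad B=M/\eta,\quad \eta\le1/K_1\ \text{fixed}.
\end{equation}
In both, $M=K\ln\beta$ and $b_*\le b\le\beta$, where $b_*=K_1B$ and $K_1$ is a large constant. In the estimates below, $c$ and $C$ do not depend on $K$ or $\eta$. The constant $K$ is fixed last.

We use the dual tree that joins the plaquettes of each row from column $0$ to column $L-1$, and joins the rows through column $L-1$. The horizontal links with $x_0\le L-2$ are then free. We use them to transport each plaquette to the start of its row, and write the result as
\begin{equation}
\tilde P_x=\exp\big(i\sqrt{N/b}\,X_x\big),
\end{equation}
with the principal logarithm. For any root, the $\tilde P_x$ may replace the $P_x$ as coordinates. The term $h_x$ is a fixed function of $X_x,X_{x+1},X_{x+2}$, except for the $2L$ \emph{seam} terms with $x_0\ge L-2$. For $N=1$ there is no exception.

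We call a plaquette \emph{good} if $\|X_x\|^2\le M$, and \emph{bad} otherwise. Let $\cG$ be the event that all plaquettes are good. If the triple $\{x,x+1,x+2\}$ is good, then
\begin{equation}
|h_x|\le\bar h=CM(M/B)^k .
\end{equation}
For a set $J$ of plaquettes, define
\begin{equation}\label{eq:Phi}
\Phi_J=\sum_{x\notin J}w_x+\sum_{x:\ \{x,x+1,x+2\}\cap J=\emptyset}h_x ,
\end{equation}
where in regime (I) the seam terms are omitted. In that regime $L\bar h\le C/M$, so the seam terms with good triples add up to at most $C/M\le1$. Let $Z_J$ be the integral of $e^{-\Phi_J}$ over independent Haar variables $\tilde P_x$, $x\notin J$, restricted to be good.

On the good region, the Hessian of $w_x$ in $X_x$ is $1+O(M/b)$. That of $h_x$ is $O((M/B)^k)$, and that of the logarithm of the Haar density is $O(1/b)$. Including the Haar density, we thus have
\begin{equation}\label{eq:hess}
1-CM/B\le\mathrm{Hess}\,\Phi_J\le1+CM/B .
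\end{equation}
Bad plaquettes are controlled by the following lemma, proved in Appendix~\ref{app:tails}.

\begin{lemma}\label{lem:tails}
In both regimes, $S=S_{b,B}$ satisfies $p_S(\cG^c)\le\zeta$, where $\zeta=\beta^Ce^{-cM}$. In regime (I), $\|p_S-p_b\|_\TV\le CM^{-1/2}$. In regime (II), the first bound also holds for $S^\lambda=S_b+\lambda\sum_xh_x$, $0\le\lambda\le1$, and with $M/4$ in the definition of a good plaquette.
\end{lemma}

\subsection{Relaxation through the hole}

We now prove a weak Poincar\'e inequality, in the sense of Ref.~\cite{RocknerWang}. In both regimes, $S=S_{b,B}$ satisfies
\begin{equation}\label{eq:weak}
\Var_{p_S}f\le e^{CB}\cE(f)+4\zeta\qquad\text{for smooth }0\le f\le2 .
\end{equation}
Powers of $\beta$ will be absorbed into $e^{CB}$.

Fix a root $o$ and let $I=\{o-2,\dots,o+2\}$. We split the coordinates into an inner part $\xi=(X_{o-2},X_{o-1},X_{o+1},X_{o+2})$ and an outer part $\mathbf y$. The latter consists of the free links and the $X_x$ with $x\notin I$. Let $\nu$ be the law of $\mathbf y$ with Haar density $e^{-\Phi_I}/Z_I$, restricted to good plaquettes. By Eq.~\eqref{eq:hess}, its Poincar\'e constant is bounded.

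Let $\cA$ be the ball $\|\xi\|^2\le6NB$. It contains all good values of $\xi$. It also contains a point $\xi_*$ at which $Y_{o+1}=1$ and the other three inner variables vanish. Let $\cA_*\subset\cA$ be the ball of radius $\beta^{-k-2}$ around $\xi_*$. Since $b\ge K_1B$, the Haar and Lebesgue measures on $\cA$ agree up to powers of $\beta$. We call $\mathbf y$ \emph{admissible} if $(\mathbf y,\xi)\in\cG$ for some $\xi$. The action has three properties.
\begin{enumerate}
\item[(a)] If $\xi\in\cA_*$, then $S\le\Phi_I+CB$ for every $\mathbf y$ in the support of $\nu$, whatever value $P_o$ takes. Indeed, $Y_o$ occurs only in $s_{o-2},s_{o-1},s_o$. There it is multiplied by one of $Y_{o-2}$, $Y_{o-1}$, $\varphi(Y_{o+1})$ and $Y_{o+2}^k$, all of which are $O(\beta^{-2k-4})$. These three terms are therefore bounded. The other terms that meet $I$ are $O(B)$.
\item[(b)] If $\mathbf y$ is admissible, then $S\le\Phi_I+CB$ for every $\xi\in\cA$. Indeed, varying $\xi$ in $\cA$ moves $P_o$ by $O(\sqrt{B/b})$, so all $Y_x$ remain bounded.
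\item[(c)] On $\cG$ we have $S\ge\Phi_I-CB$, because $s_x\ge0$ for $x\in I$.
\end{enumerate}

Let $F(\mathbf y)$ be the average of $f(\mathbf y,\xi)$ over $\cA_*$, and let $m=\int F\dd\nu\in[0,2]$. Then
\begin{align}
\int_\cG(f-m)^2e^{-S}
&\le e^{CB}Z_I\Big[\int_{\rm adm}\!\dd\nu\int_\cA\dd\xi\,(f-F)^2+\Var_\nu F\Big]\nonumber\\
&\le e^{CB}Z_I\Big[\int_{\rm adm}\!\dd\nu\int_\cA\dd\xi\,|\nabla_\xi f|^2+\int\dd\nu\int_{\cA_*}\!\dd\xi\,|\nabla_{\mathbf y}f|^2\Big]\nonumber\\
&\le e^{CB}\int|Df|^2e^{-S}.
\end{align}
The first line uses (c). The second uses the Poincar\'e inequalities for the ball $\cA$ and for $\nu$. Centering at the mean over $\cA_*$ costs a further factor $1+|\cA|/|\cA_*|\le\beta^C$. The third line uses (a), (b) and Eq.~\eqref{eq:grad}. Dividing by $Z_S$ and applying Lemma~\ref{lem:tails} gives Eq.~\eqref{eq:weak}.

Now let $\mu\le2p_S$. The density of $\mu\cP_\tau$ relative to $p_S$ stays in $[0,2]$. Its variance $u(\tau)$ obeys $u(0)\le1$ and $u'\le-2e^{-CB}(u-4\zeta)$. With a larger $C$, we conclude that
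\begin{equation}\label{eq:mix}
\|\mu\cP_\tau-p_S\|_\TV\le2\sqrt\zeta\qquad\text{for }\tau\ge e^{CB}.
\end{equation}
Together with Lemma~\ref{lem:tails}, this proves the first part of Theorem~\ref{thm:upper}.

\subsection{Annealing from the Haar measure}\label{sec:haar}

We first run the Wilson dynamics at $b_*$. By Eq.~\eqref{eq:bounded}, it comes within $o(1)$ of $p_{b_*}$ in time $e^{CB}$. In regime (I), $p_{b_*}$ is in turn within $o(1)$ of the ensemble of $S_{b_*,B}$.

We then raise $b$ from $b_*$ to $\beta$ at fixed $B$. Since $|\partial_bS_{b,B}|\le\beta^C$, this can be done in $\beta^C$ steps, each of which changes the action by at most $1/3$ everywhere. Each ensemble is then at most twice the next one, so Eq.~\eqref{eq:mix} applies at every step. Markov evolution does not increase the total variation distance, so the errors add up to at most $\beta^C\sqrt\zeta$. This is $o(1)$ for large $K$. The total time is $e^{CB}$, which completes the proof of Theorem~\ref{thm:upper}.

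\section{Sampling in polynomial time}\label{sec:poly}

\subsection{One activation layer}

The general L-CNN of Ref.~\cite{Favoni} allows an activation layer, which multiplies a channel by a gauge-invariant scalar function. An elementary example shows that this removes the obstruction of Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:cap}
Let $M=K\ln\beta$ with $K$ large. Let $\psi$ be smooth and non-decreasing, with $\psi(w)=w$ for $w\le M$ and $\psi(w)\le\min(w,M+1)$. For every $N$, the Langevin process of $S=\sum_x\psi(w_x)$ at $b=\beta$, started from the Haar measure, comes within $o(1)$ of $p_\beta$ in a time polynomial in $\beta$.
\end{proposition}

Indeed, Eq.~\eqref{eq:bounded} applies with $m=M+1$. Taking $x$ as the root and using $Z_S\ge Z_\beta$, we also find
\begin{equation}
p_S(w_x>M)\le e^{-M}(z+e^{-M})^{V-1}z^{-V}\le2e^{-M}/z .
\end{equation}
The actions $S$ and $S_\beta$ therefore agree on a set of probability $1-o(1)$ in both ensembles, which proves the proposition. The force is obtained by multiplying each input plaquette by $\psi'(w_x)$ and applying the linear layer that gives the Wilson force.

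\subsection{Annealing with a fixed bilinear network}

In regime (II), Eq.~\eqref{eq:mix} gives a polynomial thermalization time. By Theorem~\ref{thm:lower}, the gated action cannot then be accurate. Its distribution of $Q$ is nevertheless almost correct, and the remaining error can be removed within each sector.

\begin{lemma}\label{lem:switch}
In regime (II), annealing through the actions $S^\lambda$ at fixed $b$ for a total time $e^{CB}$ carries $p_b$ to within $C\eta+o(1)$ of the ensemble of $S_{b,B}$. The same holds in the opposite direction.
\end{lemma}

The proof is given in Appendix~\ref{app:switch}.

\begin{theorem}\label{thm:anneal}
Let the gauge group be U(1) and fix $\varepsilon\in(0,1)$. There is an annealed sampler that comes within $\varepsilon$ of $p_\beta$ in total variation, in a total time $\beta^{C/\varepsilon}$. Its drift is the output of three layers of the form \eqref{eq:layer}, with a fixed number of channels and time-dependent coefficients.
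\end{theorem}

The sampler has four stages:
\begin{enumerate}
\item Thermalize the Wilson action at $b_*=K_1B$, using Eq.~\eqref{eq:bounded}.
\item Switch on the gate at $b_*$, using Lemma~\ref{lem:switch}.
\item Raise $b$ to $\beta$ as in Section~\ref{sec:haar}, using Eq.~\eqref{eq:mix}.
\item Switch off the gate at $\beta$, using Lemma~\ref{lem:switch} again.
\end{enumerate}
The total error is $C\eta+o(1)$ and the total time is $e^{CB}=\beta^{CK/\eta}$. Choosing $\eta=c\varepsilon$ proves Theorem~\ref{thm:anneal}.

\section{Conclusions and outlook}

For two-dimensional U($N$) theory at fixed physical volume, we have bounded from both sides the thermalization time of the best accurate polynomial action. At fixed degree and range it is never polynomial in $\beta$, but a finite sum of Wilson loops reduces it to a stretched exponential. For bilinear L-CNNs with a gradient output, the optimal power of $\beta$ in the exponent decreases geometrically with the depth. One activation layer gives polynomial time. For U(1), so does a fixed bilinear network that is annealed through inaccurate actions. In that case, any superpolynomial cost of score rescaling is due to the annealing path and is not forced by the use of bilinear layers.

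We have not optimized the constants or analyzed the discretization in Langevin time, and we make no claim of a gain at the couplings simulated in Ref.~\cite{Aarts}. Our forces and their first derivatives are bounded by powers of $\beta$, so the speedups do not rely on exponentially large drifts.

Three questions remain open. The first is whether Theorem~\ref{thm:anneal} holds for $N\ge2$, where the seam terms are no longer negligible. The second is whether Theorem~\ref{thm:lower} extends to drifts that are not gradients. The third is whether a similar gate is useful in four dimensions.

\appendix

\section{Actions and L-CNN forces}\label{app:lcnn}

A layer turns degree $d$ into degree at most $2d+2$ and extends the support by one site. After $n$ layers, the drift at $x$ therefore has degree at most $6\cdot2^n$ and depends on a block of side $2n+1$. Its divergence $u_x$ with respect to the two links $U_{x,\mu}$ is a gauge-invariant polynomial of the same degree and support, with zero Haar mean. The Laplacian $\hat\Delta=\sum(D^a_{x,\mu})^2$ is invertible on this finite-dimensional space. If the drift is $-DS$, then $S=\text{const}-\sum_x\hat\Delta^{-1}u_x$, which has the stated degree and range.

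Conversely, the actions $S_{b,B}$ and $S^\lambda$ are real combinations of terms $\mathrm{Re}\,\Tr\,W$. Here $W$ is a product of at most $k+2$ transported plaquettes, or their adjoints, from three consecutive sites of a row. Since $T^a\Tr[T^aW]=W/2$, each passage of the loop through $U_{x,\mu}$ contributes $\pm i(W-W^\dagger)/4$ to the force, with $W$ now based at $x$.

Such a $W$ is a word in the plaquettes $y-2,\dots,y+2$, transported along the row to a site $y\in\{x,x-\hat0,x-\hat1\}$, and then from $y$ to $x$. Two layers collect the letters at $y$. A further $\lceil\log_2(k+2)\rceil$ layers multiply them, and a last layer transports and sums the words.

For $k=1$, the letters of a word come from the sites $(y-1,y,y)$, $(y,y+1,y+1)$, $(y,y\pm2)$ or $(y-1,y+1)$, or from a subset of these. Each such word, or its adjoint, is a first-layer channel at $y$ times a first-layer channel at $y$ or $y\pm1$. Three layers therefore suffice.

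In all cases, the parameters $b,B,\lambda$ enter only through the coefficients of the last layer. Its on-site factor is a multiple of the unit matrix, so these coefficients can be supplied by an additive time embedding.

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

\subsection{Comparison with the plane}

Let $\langle\cdot\rangle$ denote the Wilson measure at coupling $\beta$ on the plane. On a finite union of closed rectangles with connected complement, its density is $\prod_x\rho(P_x)$.

On the torus, consider one or two disjoint, contractible closed rectangles that leave $m\ge V/2$ plaquettes uncovered. By the gluing formula \cite{Migdal}, the marginal of $p_\beta$ on their links has density $\Psi\prod_x\rho(P_x)$, where
\begin{equation}
\Psi=\frac{z^V}{Z_\beta}\,\mathbb E\,\rho^{*m}\Big(g_1g_2g_1^{-1}g_2^{-1}\prod_iu_iH_iu_i^{-1}\Big).
\end{equation}
Here $H_i$ are the boundary holonomies, and $g_1,g_2,u_i$ are independent Haar variables. We claim that
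\begin{equation}\label{eq:Psi}
\beta^{-C}\le\Psi\le\beta^C .
\end{equation}
The upper bound follows from Eq.~\eqref{eq:wilson} and $\rho\le1/z$.

For the lower bound, write an arbitrary $g$ as $\gamma^j$, where the eigenvalue angles of $\gamma$ are at most $\pi/j$ in modulus. The relative entropy of $\rho$ with respect to $\rho(\gamma\,\cdot)$ is at most $(\beta/N)\,\mathrm{Re}\,\Tr(1-\gamma)\le\pi^2\beta/2j^2$. As $\rho$ is central, the relative entropy of $\rho^{*j}$ with respect to $\rho^{*j}(g\,\cdot)$ is at most $j$ times this value. The symmetry of $\rho$ under inversion and Jensen's inequality then give
\begin{equation}
\rho^{*2j}(g)\ge\Big(\int\sqrt{\rho^{*j}(u)\rho^{*j}(gu)}\,\dd u\Big)^2\ge e^{-\pi^2\beta/2j}.
\end{equation}
With $j=\lfloor m/2\rfloor$ we obtain $\rho^{*m}\ge c$, and Eq.~\eqref{eq:Psi} follows.

\subsection{Choice of the action density}

We adapt the Hoeffding decomposition \cite{Hoeffding} to rectangles. Let $E_\Lambda$ be the planar conditional expectation given the links of a rectangle $\Lambda$, and let $E_\emptyset=\langle\cdot\rangle$. If $f$ is gauge invariant and supported in a rectangle $\Lambda'$, then
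\begin{equation}\label{eq:commute}
E_\Lambda f=E_{\Lambda\cap\Lambda'}f,
\end{equation}
where the intersection is one of sets of plaquettes. Indeed, the conditional density of the remaining links of $\Lambda'$ is proportional to $\prod_{x\in\Lambda'\setminus\Lambda}\rho(P_x)$. Hence $E_\Lambda f$ is a gauge-invariant function of the common links. It is constant if these enclose no plaquette.

For a subset $s$ of the four sides of $\Lambda$, let $\Lambda^s$ be obtained by removing the outermost row or column on those sides. Define the self-adjoint operator
\begin{equation}
\Delta_\Lambda=\sum_s(-1)^{|s|}E_{\Lambda^s}.
\end{equation}
If $f$ is as above and has zero mean, then $f=\sum_{\Lambda\subset\Lambda'}\Delta_\Lambda f$ by telescoping. If $\Lambda\not\subset\Lambda'$, the terms of $\Delta_\Lambda f$ cancel in pairs by Eq.~\eqref{eq:commute}. Components belonging to different rectangles are therefore orthogonal.

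Let $f_y$ be the given density of $S-S_\beta$, with its planar mean subtracted. Define $h_x$ as the sum of $\Delta_\Lambda f_y$ over all $y$ and all $\Lambda$ with lower left corner $x$. Then $\sum_xh_x=\sum_yf_y$ on the torus. The $h_x$ are gauge-invariant translates of each other, supported in $r\times r$ blocks, and
\begin{equation}\label{eq:orth}
\langle h_x\rangle=0,\qquad\langle h_xh_y\rangle=\sigma^2\delta_{xy}
\end{equation}
for some $\sigma\ge0$. We may assume that $\sigma>0$.

The $h_x$ are again polynomials. To evaluate $E_\Lambda f_y$, join the plaquettes of the block outside $\Lambda$ to the exterior by a dual forest, and trade the crossed links for these plaquettes. Each crossed link becomes a word of length at most $4r^2$. After integration, the degree is at most $d'=4r^2d$.

\subsection{Growth away from the identity}

In the coordinates \eqref{eq:cayley}, the function $h_x\prod_j\det(1+A_j^2/\beta)^{d'}$ is a polynomial in $A$ of degree at most $2Nd'r^2=\ell$. The planar law of $A$ has density at least $c$ on the unit ball. By equivalence of norms, the coefficients of this polynomial are at most $C\sigma$. Thus
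\begin{equation}\label{eq:growth}
|h_x|+|\nabla_Ah_x|\le C\sigma(1+|A|)^\ell\qquad\text{for }|A|\le\sqrt\beta .
\end{equation}
This region is a fixed neighborhood of the identity in the connected group $\mathrm U(N)^{r^2}$. Equivalence of norms for polynomials of degree $d'$ gives $|h_x|\le C\sigma\beta^{\ell/2}$ everywhere. For $R\le\sqrt\beta$, the planar probability of $|A|>R$ is at most $Ce^{-cR^2}$. Hence
\begin{equation}\label{eq:moments}
\langle|h_x|^p\rangle\le C_p\sigma^p\qquad\text{for every }p\ge1 .
\end{equation}

\subsection{Accuracy bounds the size}

It remains to prove that $\sigma\le CV^{-1/3}$. Let $\Lambda_0$ be a square of side $\lfloor L/4\rfloor$. Choose at least $cV$ sites $x_i$, at mutual distance at least $4r$, whose blocks lie in $\Lambda_0$. Put
\begin{equation}
F=\prod_i\frac{(1-\kappa h_{x_i}/\sigma)^2}{1+\kappa^2},\qquad\kappa=V^{-1/3},\qquad H=\sum_yh_y .
\end{equation}
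In the plane the factors of $F$ are independent, and each block meets at most one of the chosen blocks. Equations \eqref{eq:orth} and \eqref{eq:moments} give
\begin{equation}
\langle F\rangle=1,\qquad\langle F^2\rangle\le e^{C\kappa^2V},\qquad\sum_y\langle Fh_y\rangle\le-c\kappa\sigma V .
\end{equation}
Under the planar measure, with or without the weight $F$, terms $h_y$ at mutual distance at least $10r$ are independent. Split any sum of at most $V$ terms into $O(1)$ such classes. By Rosenthal's inequality \cite{Rosenthal}, its $p$th centered absolute moment is at most $C_p\sigma^pV^{p/2}$. The probability of a deviation $c\sigma V^{3/5}$ from the mean is therefore smaller than any power of $V$.

On the torus, divide the terms of $H$ into $O(1)$ groups. One group consists of the blocks that meet $\Lambda_0$, which lie in a slightly larger square. Each other group lies in a rectangle disjoint from $\Lambda_0$, with sides at most $L/2$. Equation \eqref{eq:Psi} transfers the deviation bound to each group, both under $p_\beta$ and under the probability measure $\mu\propto Fp_\beta$. Consequently,
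\begin{equation}\label{eq:two}
p_\beta\big(H\ge-\sigma V^{3/5}\big)\ge\tfrac34,\qquad
\mu\big(H\le-c\kappa\sigma V+\sigma V^{3/5}\big)\ge\tfrac34 .
\end{equation}

Write $\dd p_S/\dd p_\beta=e^{-H}/\Xi$. By accuracy, this ratio is at least $1/2$ with $p_\beta$-probability at least $1-2\varepsilon$. That event intersects the first event in Eq.~\eqref{eq:two}, so $\Xi\le2e^{\sigma V^{3/5}}$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:Psi}, the second event has $p_\beta$-probability at least $\beta^{-C}e^{-C\kappa^2V}$. Hence
\begin{equation}
\Xi\ge\beta^{-C}\exp\big(c\kappa\sigma V-\sigma V^{3/5}-C\kappa^2V\big).
\end{equation}
Comparing the two bounds gives $\sigma(cV^{2/3}-2V^{3/5})\le CV^{1/3}$. Thus $\sigma\le C\beta^{-1/3}$, and Eq.~\eqref{eq:growth} proves the lemma.

\section{Proof of Lemma~\ref{lem:tails}}\label{app:tails}

\subsection{The cost of bad plaquettes}

Let $\cB$ be the set of bad plaquettes. We first show that
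\begin{equation}\label{eq:coercive}
\sum_{x\in\cB}s_x\ge cM|\cB| .
\end{equation}
A bad plaquette has $w_x\ge M/5$. So $Y_x$ has a unit eigenvector $u$ with eigenvalue at least $M/5NB$. If $u^\dagger(\varphi(Y'_x)+Y_x''^{\,k})u\ge2^{-k}/64$, then $s_x\ge cM$.

Otherwise, let $\Pi'$ and $\Pi''$ be the spectral projectors onto $Y'_x>1/2$ and $Y''_x\le1/2$. Then $\|(1-\Pi')u\|\le1/4$ and $\|(1-\Pi'')u\|\le1/8$, so $\|\Pi'\Pi''u\|\ge1/2$. In particular $x+1$ is bad, and
\begin{equation}
s_{x+1}\ge B\,\Tr[Y'_x\varphi(Y''_x)]\ge\frac B8\Tr[\Pi'\Pi'']\ge\frac B{32}.
\end{equation}
Each term is used at most twice, which proves Eq.~\eqref{eq:coercive}.

Fix $\cB\ne\emptyset$ and take the root in $\cB$. Let $J$ be the set of $x$ whose triple meets $\cB$, so that $|J|\le3|\cB|$. On fields with bad set $\cB$,
\begin{equation}
S\ge cM|\cB|+\Phi_J-2|J|\bar h-1 .
\end{equation}
Restoring the variables in $J$ as good plaquettes shows that $Z_J\le Z_\emptyset(2e^{3\bar h}/z)^{|J|}$. These fields therefore contribute at most $eZ_\emptyset(\beta^Ce^{C\bar h-cM})^{|\cB|}$ to $Z_S$. For large $K_1$, the term $C\bar h$ is at most $cM/2$. For large $K$, summing over $\cB$ gives
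\begin{equation}\label{eq:peierls}
p_S(\cG^c)\le\beta^Ce^{-cM}Z_\emptyset/Z_S .
\end{equation}
The argument is unchanged for $S^\lambda$, whose density is $(1-\lambda)w_x+\lambda s_x$, if $h_x$ is replaced by $\lambda h_x$ in Eq.~\eqref{eq:Phi}. It also holds with $M/4$ in place of $M$. It remains to bound $Z_\emptyset/Z_S$.

\subsection{Regime (I)}

Let $H$ be the second sum in $\Phi_\emptyset$. Regard it as a function of $V$ independent variables, each with law $\rho$ conditioned to be good, and let $m$ be its mean. Changing one variable changes $H$ by at most $6\bar h$. The bounded-differences inequality \cite{McDiarmid} gives
\begin{equation}
\mathbb E\,e^{t(H-m)}\le e^{t^2V(6\bar h)^2/8}\le e^{Ct^2/M^2},\qquad
\mathbb P\big(|H-m|>M^{-1/2}\big)\le2e^{-cM}.
\end{equation}
In particular, $Z_\emptyset\le2z^Ve^{-m}$.

On $\cG$ we have $S-S_b=H+O(1/M)$. This remains true if the root variable in $H$ is replaced by an independent good one. Let $\cG'$ be the part of $\cG$ where $|S-S_b-m|\le2M^{-1/2}$. Bounding the Wilson weight of the root by one, and using the Cauchy--Schwarz inequality for the second integral, we find
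\begin{equation}
\int_{\cG\setminus\cG'}e^{-S_b}\le2z^{V-1}e^{-cM},\qquad
\int_{\cG\setminus\cG'}e^{-S}\le Cz^{V-1}e^{-m}e^{-cM}.
\end{equation}
With Eq.~\eqref{eq:wilson}, the first bound gives $p_b(\cG')\ge1-\beta^Ce^{-cM}$. Hence $Z_S\ge z^Ve^{-m}/2\ge Z_\emptyset/4$. The second bound and Eq.~\eqref{eq:peierls} then give $p_S(\cG')\ge1-\beta^Ce^{-cM}$. On $\cG'$ the two actions differ by a constant plus $O(M^{-1/2})$, so $\|p_S-p_b\|_\TV\le CM^{-1/2}$.

\subsection{Regime (II)}

Let $g$ be the density of $\sum_xX_x$ under the measure $e^{-\Phi_\emptyset}/Z_\emptyset$ on the good cube. On $\cG_q=\cG\cap\{Q=q\}$ we have $\sum_xX_x=2\pi q\sqrt b$, and therefore
\begin{equation}\label{eq:sector}
\int_{\cG_q}e^{-S^\lambda}=2\pi\sqrt b\;Z_\emptyset\;g(2\pi q\sqrt b).
\end{equation}
Marginals of log-concave densities are log-concave \cite{Prekopa}. The density $g$ is thus even and log-concave, and it is supported in $[-\pi V\sqrt b,\pi V\sqrt b]$. It follows that $g(0)\ge1/(2\pi V\sqrt b)$, so $Z_{S^\lambda}\ge Z_\emptyset/V$. Equation \eqref{eq:peierls} completes the proof.

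\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

Write $p^\lambda$ for the ensemble of $S^\lambda$. Let $\cG^\circ$ be the event that all $|X_x|\le\sqrt M/2$. By Lemma~\ref{lem:tails}, $p^\lambda(\cG^\circ)\ge1-\zeta$. Equation \eqref{eq:hess} holds uniformly in $\lambda$, with $M/B=\eta$.

\subsection{The sector weights hardly change}

Put $\gamma=2\pi^2b/V$ and $\Theta_\pm=\sum_{q\in\mathbb Z}e^{-(1\pm C\eta)\gamma q^2}$. By the lower bound in Eq.~\eqref{eq:hess}, the function $g(s)e^{(1-C\eta)s^2/2V}$ is still a marginal of a log-concave function. It is even, so it is largest at $s=0$. Equation \eqref{eq:sector} gives
\begin{equation}
p^\lambda(\cG_q)\le e^{-(1-C\eta)\gamma q^2}p^\lambda(\cG_0),\qquad\text{and hence}\qquad p^\lambda(\cG_0)\ge(1-\zeta)/\Theta_- .
\end{equation}

Now suppose that $\gamma q^2\le MV/8$. Adding $\pm2\pi q\sqrt b/V$ to every $X_x$ maps $\cG_0\cap\cG^\circ$ into $\cG_{\pm q}$. By the upper bound in Eq.~\eqref{eq:hess}, the two shifts raise the action by at most $(1+C\eta)\gamma q^2$ on average. Convexity of the exponential and the symmetry $X\to-X$ yield
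\begin{equation}
m_q\equiv\inf_\lambda p^\lambda(\cG_q)\ge e^{-(1+C\eta)\gamma q^2}/\Theta_--2\zeta .
\end{equation}
There are at most $V+1$ such $q$, and the others contribute $o(1)$ to $\Theta_+$. By Poisson summation, $\sqrt t\sum_qe^{-tq^2}$ increases with $t$, so $\Theta_+/\Theta_-\ge1-C\eta$. Therefore
\begin{equation}\label{eq:mass}
\sum_qm_q\ge1-C\eta-o(1).
\end{equation}

\subsection{Relaxation within the sectors}

Define $\mu^\lambda=\sum_qm_q\,p^\lambda(\,\cdot\,|\cG_q)$, so that $\mu^\lambda\le p^\lambda$. Divide $[0,1]$ into $\beta^C$ steps such that $p^\lambda\le2p^{\lambda'}$ for neighboring values $\lambda,\lambda'$. Start the dynamics of $S^{\lambda'}$ from $\mu^\lambda$. Let $f_\tau\le2$ be the density at time $\tau\ge1$, relative to $p^{\lambda'}$.

Each $\cG_q$ is the product of the free links and a convex section of the cube. By Eqs.~\eqref{eq:hess}, \eqref{eq:grad} and \eqref{eq:spectral},
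\begin{equation}
\sum_q\int_{\cG_q}(f_\tau-\bar f_q)^2\dd p^{\lambda'}\le\beta^C\cE(f_\tau)\le\beta^C/\tau,
\end{equation}
where $\bar f_q$ is the mean of $f_\tau$ on $\cG_q$.

To control the mass in each sector, take a Lipschitz cutoff $\chi$ that equals one on $\cG^\circ$ and vanishes outside $\cG$. Then $\cE(\chi Q)\le\beta^C\zeta$. By Eq.~\eqref{eq:spectral}, the stationary process lies in the same set $\cG_q$ at times $0$ and $\tau$, except with probability $2\zeta+\tau\beta^C\zeta$. Since $\mu^\lambda\le2p^{\lambda'}$, the two estimates give
\begin{equation}
\|\mu^\lambda\cP_\tau-\mu^{\lambda'}\|_{L^1}\le\beta^C\big(\tau^{-1/2}+\tau\zeta\big).
\end{equation}

We choose $\tau=\zeta^{-1/2}\le e^{CB}$. The errors of all steps add up to $\beta^C\zeta^{1/4}$, which is $o(1)$ for large $K$. The annealing therefore carries $\mu^0$ to within $o(1)$ of $\mu^1$, and the reversed schedule carries $\mu^1$ to within $o(1)$ of $\mu^0$. By Eq.~\eqref{eq:mass}, $p^\lambda-\mu^\lambda$ is a positive measure of mass at most $C\eta+o(1)$. This proves the lemma.

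\end{document}
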